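\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\co}{\mathsf{c}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\neigh}{neigh}
\DeclareMathOperator{\id}{id}

\title[Matricization ranks and tensor networks with cycles]{Matricization Ranks Characterize Full Rank Complex Tensor Networks on Triangle-Free Graphs and Tori}
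\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A tensor has a representation on a tree as soon as the ranks of the associated hierarchical family of matricizations are bounded by the bond sizes. On graphs with cycles, the corresponding bounds, known as the area law, are necessary but not sufficient. We show, over the complex numbers and in two settings, that they suffice when they are attained. On a triangle-free graph, a tensor is a network with injective nodes if and only if the area law holds with equality for linearly many local matricizations. This fails in the presence of a triangle with nontrivial bonds. On a $k$-dimensional torus of side $L \geq 6\ell$, with arbitrary mode sizes, a tensor is a projected entangled pair state (PEPS) with injective blocks of scale $\ell$ if and only if equality holds on a family of regions of side less than $6\ell$. For bond size $m$, mode sizes at least two and $\ell \geq 2k\lceil \log_2 m\rceil$, this covers generic tensor rings and PEPS. The closure of these networks is then an irreducible component of a variety defined by rank bounds, and every limit without a representation loses rank. Both results rest on a complete description of the equality case in the rank inequality for two crossing matricizations.
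\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $H_\mu = \C^{n_\mu}$ for $\mu \in [d] = \{1,\ldots,d\}$, and let $H_J = \bigotimes_{\mu \in J} H_\mu$, with $H_\emptyset = \C$ and $H = H_{[d]}$. For $X \in H$ and $J \subseteq [d]$, the matricization $X^{[J]}$ has the modes in $J$ as row index and those in $J^\co = [d]\setminus J$ as column index. We write $U_J(X) \subseteq H_J$ for its column space and $r_J(X)$ for its rank. A family $\K$ of subsets of $[d]$, together with numbers $m(J)$, defines
\begin{align*}
 V^\K_{\leq m} &:= \{X \in H \mid r_J(X) \leq m(J),\ J \in \K\}, \\
 V^\K_{= m} &:= \{X \in H \mid r_J(X) = m(J),\ J \in \K\}.
\end{align*}
These sets underlie the sum-of-ranks minimization of Kr\"amer \cite{Kr21}. His method accepts any family $\K$. A representation of the tensors it aims at, however, is given there only for hierarchical families, in which no two bipartitions cross. Tensor networks with cycles are in the opposite situation: they are given by a representation, but lack a description through ranks. This paper connects the two.

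Let $G = ([d],E)$ be a simple graph with bond sizes $m_e \in \N$. Each edge $e = \{\mu,\nu\}$ carries two copies $B_{e,\mu}, B_{e,\nu}$ of $\C^{m_e}$ and the identity matrix $\omega_e \in B_{e,\mu} \otimes B_{e,\nu}$. With $B_\mu := \bigotimes_{e \ni \mu} B_{e,\mu}$, a \emph{network} with nodes $N_\mu: B_\mu \to H_\mu$ is the tensor
\begin{align*}
 \tau_m(N) := (N_1 \otimes \ldots \otimes N_d)\,\Omega, \qquad \Omega := \bigotimes_{e \in E} \omega_e.
\end{align*}
Cycles give tensor rings, and lattices give projected entangled pair states (PEPS, cf.\ \cite{CPSV21}). If $\partial J$ denotes the set of edges between $J$ and $J^\co$, every network satisfies the \emph{area law}
\begin{align}\label{eq:area}
 r_J(\tau_m(N)) \leq m(J) := \prod_{e \in \partial J} m_e, \qquad J \subseteq [d].
\end{align}
For trees, \eqref{eq:area} characterizes $\image(\tau_m)$. This is already false for a cycle of length four (Example~\ref{ex:ineq}). We prove that the inclusion $V^\K_{=m} \subseteq \image(\tau_m)$ nevertheless survives, on triangle-free graphs and on tori, for explicit non-hierarchical families $\K$. No symmetry of the tensor is assumed, and nothing about the sizes of its nonzero singular values.

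\subsection{Approaches to networks with and without cycles}
The decomposition theorem for trees is found in \cite{Gr10,HK09,Os11}, and the manifold structure of $V^\K_{=m}$ in \cite{HRS12,UV13} (cf.\ \cite[Section 5]{Kr21}). With cycles, $\image(\tau_m)$ need not be closed \cite{LQY12}. The dimension of its closure is studied in \cite{BDG23}. Ge and Eisert \cite{GE16} show that in two or more dimensions, an upper bound of area law type does not even imply an efficient approximate description. If a tensor is already known to be a PEPS with injective blocks, its nodes are unique up to gauge transformations, subject to a sufficient lattice size \cite{MGPSC18}. Our results are the corresponding existence statements, which to the best of our knowledge are new.

The closest structure theorems start from identities between von Neumann entropies. Among them are the equality case of strong subadditivity \cite{HJPW04} and the work of Brown and Poulin \cite{BP12} on quantum Markov networks, where triangles are an obstruction as well. Such identities constrain the singular values, and are in general destroyed by invertible maps on single modes. Identities between ranks are not, and they hold for generic networks.

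For four modes, the inequality $r_{\{1,3\}} \leq r_{\{1,2\}}\, r_{\{1,4\}}$ was conjectured by Cadney, Huber, Linden and Winter \cite{CHLW14}. It was proven by Song, Chen, Sun and Hu \cite{SCSH21}, who also discuss conditions for saturation. The rank inequalities for five modes are determined in \cite{Five26}. What we require is the full equality case for four modes.

\subsection{Contributions and organization of this paper}
All tensors and nodes are complex.
\begin{itemize}
 \item Section~\ref{sec:structure} collects the local structure of networks with injective nodes.
 \item In Section~\ref{sec:four}, we show that a nonzero tensor with four modes satisfies $r_{\{1,3\}} = r_{\{1,2\}}\, r_{\{1,4\}}$ exactly if it is a ring with injective nodes (Theorem~\ref{thm:four}).
 \item Section~\ref{sec:graph} proves that on a triangle-free graph, $V^\K_{=m}$ is the set of networks with injective nodes, for a family of at most $2d+3|E|$ sets (Theorem~\ref{thm:graph}). Such nodes require $n_\mu \geq m(\{\mu\})$.
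 \item Section~\ref{sec:torus} removes this restriction on the mode sizes for tori of any dimension $k$ and side $L \geq 6\ell$. Equality in \eqref{eq:area} for $O_{k,\ell}(d)$ regions of bounded size characterizes the networks with injective blocks of scale $\ell$ (Theorem~\ref{thm:torus}). The representation lives on the original lattice and has the original bond sizes.
 \item Section~\ref{sec:var} draws conclusions for the varieties $V^\K_{\leq m}$. Appendix~\ref{sec:app} holds the proof of a lemma on matrix algebras.
\end{itemize}

\subsection{Partial contractions and injectivity}
Contracting the nodes in $J$ gives a matrix $N_J$ with $m(J)$ columns, and $\tau_m(N)^{[J]} = N_J N_{J^\co}^T$. Therefore
\begin{align}\label{eq:inj}
 r_J(\tau_m(N)) = m(J) \quad \Leftrightarrow \quad N_J \text{ and } N_{J^\co} \text{ are injective}.
\end{align}
If $N_J$ and $N_{J'}$ are injective for disjoint $J, J'$, then so is $N_{J \cup J'}$. We call a network \emph{injective} if every $N_\mu$ is. It then attains \eqref{eq:area} for all $J$. The injective networks, if there are any, form one orbit of the group $\mathcal{G} := \mathrm{GL}(H_1) \times \ldots \times \mathrm{GL}(H_d)$.

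We use three standard facts on full matrix algebras $M_a = \End(\C^a)$. Every unital representation of $M_a$ is equivalent to $\alpha \mapsto \alpha \otimes \id$. Commuting unital copies of $M_a$ and $M_b$ generate a copy of $M_{ab}$. Lastly, as automorphisms of $M_a$ are inner, an invertible map of a tensor product which normalizes the endomorphism algebra of every factor is itself a tensor product of maps.

\section{Underlying structure of injective networks}\label{sec:structure}

\subsection{Spaces of local modifications}
The tensors that arise from $X$ through a linear map on the modes in $J$ form the space
\begin{align*}
 O_J(X) := \End(H_J)\, X = H_J \otimes U_{J^\co}(X).
\end{align*}
It grows with $J$. The tangent space of the orbit $\mathcal{G}X$ at $X$ is $\sum_\mu O_\mu(X)$. That of the manifold $\{Z \mid r_J(Z) = r_J(X)\}$ is $O_J(X) + O_{J^\co}(X)$. In the following, a \emph{face} of $G$ is an edge or a singleton $\{\mu\}$.

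\begin{lemma}\label{lem:faces}
Let $X = \tau_m(N)$ be injective. There is a decomposition $H = \bigoplus_F H^F$, indexed by the sets $F$ of faces, such that for all $J \subseteq [d]$
\begin{align*}
 O_J(X) = \bigoplus\, \{H^F \mid \text{every face in } F \text{ meets } J\}.
\end{align*}
It satisfies $H^\emptyset = \C X$ and $\dim H^{\{e\}} = m_e^2-1$ for $e \in E$. Further, $(N_1 \otimes \ldots \otimes N_d)Z$ lies in $O_J(X)$ if and only if $\omega_e$ is a tensor factor of $Z$ for every edge $e \subseteq J^\co$.
\end{lemma}
\begin{proof}
Identify $B_\mu$ with its image and extend its inner product to $H_\mu$. Let $\pi_{\{\mu\}}$ be the orthogonal projector onto $B_\mu$. For $e = \{\mu,\nu\}$, let $\pi_e$ project $H_\mu \otimes H_\nu$ onto those elements of $B_\mu \otimes B_\nu$ that have the factor $\omega_e$. Distinct edges concern distinct factors of each $B_\mu$, so all these projectors commute. The space $U_{J^\co}(X)$ is the common range of the $\pi_f$ with $f \subseteq J^\co$. All claims follow if $H^F$ is the joint eigenspace on which $\pi_f = 0$ exactly for $f \in F$.
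\end{proof}

\begin{lemma}\label{lem:rigid}
Let $X$ be an injective network on a triangle-free graph. Assume that for any two disjoint faces, some $J \in \K$ contains one of them while $J^\co$ contains the other. Then
\begin{align}\label{eq:tangent}
 \bigcap_{J \in \K} \big(O_J(X) + O_{J^\co}(X)\big) = \sum_{\mu \in [d]} O_\mu(X),
\end{align}
and $\mathcal{G}X$ contains a neighborhood of $X$ in $V^\K_{\leq m}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:faces}, the left side is the sum of the $H^F$ for which the faces in $F$ intersect pairwise. The right side is the sum of those for which they have a common vertex. Without triangles, these conditions coincide.

The left side contains the Zariski tangent space of $V^\K_{\leq m}$ at $X$, and the right side is the tangent space of $\mathcal{G}X \subseteq V^\K_{\leq m}$. Hence $V^\K_{\leq m}$ is smooth at $X$, and the orbit map $\mathcal{G} \to V^\K_{\leq m}$ is a submersion at the identity.
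\end{proof}

\subsection{Bonds as algebras}
For any tensor $X$ and modes $\mu \neq \nu$, let
\begin{align*}
 \A_{\mu\nu}(X) := \{\alpha \in \End(H_\mu) \mid \alpha X \in O_\nu(X)\}.
\end{align*}
This is a unital algebra: if $\alpha X = \beta X$ and $\alpha' X = \beta' X$ with $\beta,\beta' \in \End(H_\nu)$, then $\alpha\alpha' X = \beta'\beta X$. It is a variant for two modes of the algebra used in \cite{JLP22}.

\begin{lemma}\label{lem:split}
Let $U_\nu(X) = H_\nu$, $H_\mu = \C^a \otimes H_\mu'$ and $M_a \otimes \id \subseteq \A_{\mu\nu}(X)$. Then there is an isomorphism $H_\nu \cong \C^a \otimes H_\nu'$ under which $X = \omega \otimes X'$, where $\omega \in \C^a \otimes \C^a$ is the identity matrix.
\end{lemma}
\begin{proof}
For $\alpha \in M_a$, there is a unique $\beta(\alpha) \in \End(H_\nu)$ with $(\alpha \otimes \id) X = \beta(\alpha)X$. The map $\alpha \mapsto \beta(\alpha^T)$ is a unital representation of $M_a$, so we may assume $\beta(\alpha) = \alpha^T \otimes \id$. The common kernel of all $\alpha \otimes \id - \id \otimes \alpha^T$ on $\C^a \otimes \C^a$ is $\C\omega$.
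\end{proof}

The next statement is known (cf.\ \cite{MGPSC18}). We add its short proof.

\begin{lemma}\label{lem:gauge}
If $\tau_m(N) = \tau_m(N')$ for injective nodes $N$ and $N'$, then $N_\mu' = c_\mu N_\mu \bigotimes_{e \ni \mu} g_{e,\mu}$, for scalars $c_\mu \neq 0$ and invertible matrices with $g_{e,\nu} = g_{e,\mu}^{-T}$, $e = \{\mu,\nu\}$.
\end{lemma}
\begin{proof}
Both nodes at $\mu$ have the same image. So $N_\mu' = N_\mu K_\mu$ for invertible $K_\mu$ with $(\bigotimes_\mu K_\mu)\Omega = \Omega$. Each $K_\mu$ thus normalizes $\A_{\mu\nu}(\Omega)$, which for $e = \{\mu,\nu\}$ equals $\End(B_{e,\mu}) \otimes \id$ by Lemma~\ref{lem:faces}. It follows that $K_\mu = \bigotimes_{e \ni \mu} g_{e,\mu}$. As $\Omega$ is fixed, $g_{e,\mu}\, g_{e,\nu}^T$ is a multiple of the identity.
\end{proof}

\section{Two crossing matricizations}\label{sec:four}

In this section, $d = 4$, and we abbreviate $r_{12} = r_{\{1,2\}}$ and so on.

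\begin{theorem}\label{thm:four}
Every nonzero $X \in H_1 \otimes H_2 \otimes H_3 \otimes H_4$ satisfies
\begin{align}\label{eq:four}
 r_{13}(X) \leq r_{12}(X)\, r_{14}(X).
\end{align}
Equality holds if and only if, for some bond sizes, $X$ is an injective network on the cycle with edges $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$.
\end{theorem}

Inequality \eqref{eq:four} is the theorem of \cite{SCSH21}. We derive it anew, since the equality case is read off from this derivation. We first pass to a balanced tensor in the closure of $\mathcal{G}X$, following the method of Kempf and Ness \cite{KN79}. Its combination with entropies is in the spirit of \cite{CVZ23}. We then identify the balanced tensor, and return to $X$ through Lemma~\ref{lem:rigid}.

\subsection{Balancing}
For $\|Y\|_F = 1$, let $\rho_J := Y^{[J]} (Y^{[J]})^\ast$, and let $S(\rho) := -\tr(\rho \log \rho)$. We use two classical inequalities for positive semidefinite matrices of trace one and their partial traces. Subadditivity states $S(\rho_{13}) \leq S(\rho_1) + S(\rho_3)$, with equality only if $\rho_{13} = \rho_1 \otimes \rho_3$. Strong subadditivity \cite{LR73}, in one of its equivalent forms, states
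\begin{align}\label{eq:ssa}
 S(\rho_1) + S(\rho_3) \leq S(\rho_{12}) + S(\rho_{23}).
\end{align}

\begin{lemma}\label{lem:balance}
Inequality \eqref{eq:four} holds. In the case of equality, the closure of $\mathcal{G}X$ contains a unit tensor $Y$ with the same ranks $r_{12}, r_{13}, r_{14}$ as $X$, such that each $\rho_\mu$ is a multiple of a projector, of rank $k_\mu$ say, and $k_1k_3 = k_2k_4 = r_{13}(X)$.
\end{lemma}
\begin{proof}
Let $s = r_{13}(X)$, and let $\varphi(Y)$ be the product of the squares of the $s$ largest singular values of $Y^{[\{1,3\}]}$. Choose $Y$ to maximize $\varphi$ over the compact set of unit tensors in the closure of $\mathcal{G}X$. Then $r_J(Y) \leq r_J(X)$ for all $J$, and $r_{13}(Y) = s$ because $\varphi(Y) > 0$.

Let the columns of $U$ be an orthonormal basis of $U_{\{1,3\}}(Y)$ and put $P = UU^\ast$. For Hermitian $h \in \End(H_1)$,
\begin{align*}
 \varphi\big(e^{th}Y / \|e^{th}Y\|_F\big) = \varphi(Y)\, \det\big(U^\ast (e^{2th} \otimes \id) U\big)\, \tr(e^{2th}\rho_1)^{-s}.
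\end{align*}
This is maximal at $t = 0$, so $\tr((h \otimes \id)P) = s \tr(h\rho_1)$. The same holds for mode $3$. The partial traces of $P/s$ are therefore $\rho_1$ and $\rho_3$. Subadditivity, applied to $P/s$, and \eqref{eq:ssa}, applied to $Y$, give
\begin{align*}
 \log s \leq S(\rho_1) + S(\rho_3) \leq \log\big(r_{12}(Y)\, r_{14}(Y)\big) \leq \log\big(r_{12}(X)\, r_{14}(X)\big),
\end{align*}
where we used $S(\rho_J) \leq \log r_J(Y)$ and $r_{23} = r_{14}$. This proves \eqref{eq:four}.

In the case of equality, neither $r_{12}$ nor $r_{14}$ has dropped, and $P/s = \rho_1 \otimes \rho_3$. So $\rho_1$ and $\rho_3$ are multiples of projectors with $k_1k_3 = s$. The argument for the modes $2$ and $4$ is the same, with the transposed matricization.
\end{proof}

\subsection{Structure of the balanced tensor}
The algebra in the following proof resembles the interaction algebras of Bravyi and Vyalyi \cite{BV05}. Here, its relations come from equality in the Cauchy--Schwarz inequality.

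\begin{lemma}\label{lem:balancedring}
The tensor $Y$ of Lemma~\ref{lem:balance} is an injective network on the cycle.
\end{lemma}
\begin{proof}
We replace $H_\mu$ by $U_\mu(Y)$, so that $\rho_\mu = \id/k_\mu$ and $U_{\{2,4\}}(Y) = H_2 \otimes H_4$. Let $p = r_{12}(Y)$ and $q = r_{14}(Y)$, whereby $pq = k_1k_3 = k_2k_4$. Two singular value decompositions read
\begin{align*}
 Y_{abcd} = \sum_{i=1}^p \sigma_i\, (x_i)_{ab}\, (y_i)_{cd} = \sum_{j=1}^q \theta_j\, (u_j)_{ad}\, (v_j)_{cb},
\end{align*}
with $\sigma_i,\theta_j > 0$ and four families of matrices, each orthonormal in the Frobenius inner product. The condition on the $\rho_\mu$ means
\begin{align}\label{eq:flat}
\begin{aligned}
 \sum_j \theta_j^2\, u_j u_j^\ast &= \frac{\id}{k_1}, & \qquad \sum_i \sigma_i^2\, x_i^\ast x_i &= \frac{\id}{k_2}, \\
 \sum_i \sigma_i^2\, y_i y_i^\ast &= \frac{\id}{k_3}, & \sum_j \theta_j^2\, u_j^\ast u_j &= \frac{\id}{k_4}.
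\end{aligned}
\end{align}
The inner product of the two decompositions can be grouped in two ways,
\begin{align*}
 1 = \sum_{i,j} \langle \sigma_i\, x_i v_j^\ast,\ \theta_j\, u_j y_i^\ast \rangle = \sum_{i,j} \langle \sigma_i\, v_j^\ast y_i,\ \theta_j\, x_i^\ast u_j \rangle.
\end{align*}
By \eqref{eq:flat}, the two families in the first sum have total squared norms $q/k_2$ and $p/k_4$. Those in the second sum have $q/k_3$ and $p/k_1$. Both products equal one, so the Cauchy--Schwarz inequality is attained twice. There hence exist $\kappa,\kappa' > 0$ such that for all $i,j$
\begin{align*}
 \sigma_i\, x_i v_j^\ast = \kappa\, \theta_j\, u_j y_i^\ast, \qquad \theta_j\, x_i^\ast u_j = \kappa' \sigma_i\, v_j^\ast y_i.
\end{align*}
Applying first the right and then the left identity, we obtain
\begin{align}\label{eq:exchange}
 (x_i x_l^\ast)\, u_j = u_j \Big( \kappa\kappa' \frac{\sigma_l}{\sigma_i}\, y_i^\ast y_l \Big) \qquad \text{for all } i,l,j.
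\end{align}

Let $\mathcal{E} \subseteq \End(H_1)$ be the unital algebra generated by the $x_i x_l^\ast$. It is closed under adjoints. The bracket in \eqref{eq:exchange} does not depend on $j$, so $\mathcal{E} \subseteq \A_{14}(Y)$. If $\alpha$ lies in the commutant $\mathcal{E}'$, put $\beta := k_2 \sum_l \sigma_l^2\, x_l^\ast \alpha x_l$. Then \eqref{eq:flat} gives
\begin{align*}
 x_i \beta = k_2 \sum_l \sigma_l^2\, \alpha\, x_i x_l^\ast x_l = \alpha x_i \qquad \text{for all } i,
\end{align*}
so $\mathcal{E}' \subseteq \A_{12}(Y)$.

For $\alpha \in \mathcal{E} \cap \mathcal{E}'$, we thus have $\alpha Y = \beta' Y = \delta Y$ with $\beta' \in \End(H_2)$ and $\delta \in \End(H_4)$. As $U_{\{2,4\}}(Y) = H_2 \otimes H_4$, this forces $\beta' \otimes \id = \id \otimes \delta$. So $\beta'$, and with it $\alpha$, is a multiple of the identity. A unital $\ast$-algebra of matrices with trivial center is a full matrix algebra, whence
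\begin{align*}
 H_1 \cong \C^{a} \otimes \C^{b}, \qquad \mathcal{E}' = M_a \otimes \id, \qquad \mathcal{E} = \id \otimes M_b.
\end{align*}
Two applications of Lemma~\ref{lem:split} now split off a bond of size $a$ between the modes $1,2$ and one of size $b$ between the modes $1,4$. What remains is a tensor $Y' \in H_2' \otimes H_3 \otimes H_4'$ with $U_{\{2,4\}}(Y') = H_2' \otimes H_4'$. This is an injective node at mode $3$, with bonds of sizes $\dim H_2'$ and $\dim H_4'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
An injective network on the cycle attains \eqref{eq:four}, as both sides are the product of all four bond sizes. Conversely, assume equality and take $Y$ from Lemma~\ref{lem:balance}. By Lemma~\ref{lem:balancedring}, it is an injective network, with bond sizes $m_e$ say. Any two disjoint faces of the cycle lie in opposite edges, so Lemma~\ref{lem:rigid} applies to $Y$ and $\K = \{\{1,2\},\{1,4\}\}$. Since $X$ and $Y$ have the same ranks on $\K$, the orbit $\mathcal{G}X$ lies in $V^\K_{\leq m}$. It has $Y$ in its closure, and therefore meets $\mathcal{G}Y$. Thus $X \in \mathcal{G}Y$.
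\end{proof}

\section{Decomposition on triangle-free graphs}\label{sec:graph}

\subsection{Family corresponding to a graph}
\begin{definition}\label{def:family}
The family $\K_G$ consists of the sets
\begin{align*}
 \{\mu\}, \qquad \neigh(\mu), \qquad \{\mu,\nu\}, \qquad \{\mu\} \cup (\neigh(\mu) \setminus \{\nu\}),
\end{align*}
for all $\mu \in [d]$ and all neighbors $\nu \in \neigh(\mu)$.
\end{definition}
There are at most $2d + 3|E|$ such sets. Each lies within distance one of a single vertex.

\subsection{Decomposition theorem}
\begin{theorem}\label{thm:graph}
Let $G$ be triangle-free. A tensor $X$ is an injective network on $G$ with bond sizes $m_e$ if and only if $r_J(X) = m(J)$ for all $J \in \K_G$.
\end{theorem}
\begin{proof}
Necessity is \eqref{eq:inj}. For s's converse direction, we use induction on the number of edges with $m_e \neq 1$. If there is none, all $r_\mu(X)$ equal one and $X$ is an elementary tensor.

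Otherwise, let $e = \{\mu,\nu\}$ be such an edge. Group the modes into the blocks
\begin{align*}
 S_1 = \{\mu\}, \quad S_2 = \{\nu\}, \quad S_4 = \neigh(\mu) \setminus \{\nu\}, \quad S_3 = (S_1 \cup S_2 \cup S_4)^\co,
\end{align*}
of which the last two may be empty. No edge joins $S_1$ and $S_3$. As there are no triangles, none joins $S_2$ and $S_4$. Therefore
\begin{align*}
 m(S_2 \cup S_4) = m(S_1 \cup S_2)\, m(S_1 \cup S_4),
\end{align*}
and all three sets belong to $\K_G$. By Theorem~\ref{thm:four}, $X$ is an injective ring on the four blocks. If $a$ is its bond size between $S_1$ and $S_2$, then
\begin{align}\label{eq:size}
 a^2 = \frac{r_\mu(X)\, r_\nu(X)}{r_{\{\mu,\nu\}}(X)} = \frac{m(\{\mu\})\, m(\{\nu\})}{m(\{\mu,\nu\})} = m_e^2.
\end{align}
So $X$ is the image of some $\omega_e \otimes X'$ under injective maps on the two modes $\mu$ and $\nu$. The nodes at $S_3$ and $S_4$ are here absorbed into $X'$, which again has $d$ modes. We have $r_J(X') = r_J(X)/m_e$ if $e \in \partial J$, and $r_J(X') = r_J(X)$ otherwise. The induction hypothesis thus applies to $X'$, with $m_e$ replaced by one.
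\end{proof}

\subsection{Necessity of the assumptions}

\begin{example}[Inequalities do not suffice]\label{ex:ineq}
Consider the cycle of length four with $m_e = 2$ and $n_\mu = 4$. For fixed $z \in H_4 \setminus \{0\}$, all tensors in the $64$-dimensional space $H_1 \otimes H_2 \otimes H_3 \otimes z$ satisfy \eqref{eq:area}. The networks have $64$ parameters, of which three can be removed by scaling. So they do not fill this space.
\end{example}

\begin{proposition}\label{prop:triangle}
Let $G$ contain a triangle whose bond sizes are at least two, and let $n_\mu \geq m(\{\mu\})$ for all $\mu$. Then some $X \notin \image(\tau_m)$ has $r_J(X) = m(J)$ for all $J \subseteq [d]$.
\end{proposition}
\begin{proof}
Let the triangle have vertices $1,2,3$ and bond sizes $a,b,c$. Each of the numbers $ab-1$, $bc-1$, $ca-1$ is at most the product of the other two, so a generic tensor of that format has these mode ranks. Let $\Theta$ be its direct sum with a nonzero $1 \times 1 \times 1$ tensor. In $\Omega$, replace the three factors of the triangle by $\Theta$, and embed the result into $H$. The tensor $X$ so obtained has the ranks of $\Omega$.

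By \eqref{eq:inj}, any representation of $X$ would be injective. Lemma~\ref{lem:faces} would then give $O_1(X) \cap O_2(X) \cap O_3(X) = \C X$. But each of the two summands of $\Theta$ can be isolated by a projector on any one of the three modes, so this intersection has dimension at least two.
\end{proof}

\begin{remark}
Real tensors may require complex nodes. The real four-linear form $\mathrm{Re}(z_1z_2z_3z_4)$ on the quaternions is, over $\C$, an injective ring with bond sizes two. Its real algebra $\A_{12}$ is that of the quaternions, whereas real nodes would yield the real $2 \times 2$ matrices.
\end{remark}

\section{Rings and tori with arbitrary mode sizes}\label{sec:torus}

In applications, $n_\mu$ is often much smaller than $m(\{\mu\})$. Single nodes are then never injective, though larger blocks may be. Theorem~\ref{thm:graph} provides nodes for such blocks, and it remains to decompose these further.

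\subsection{Tensor rings}
We use the decomposition theorem for paths \cite{Os11}: if $r_{[j]}(X) \leq m_{\{j,j+1\}}$ for all $j < d$, then $X$ is a network on the path with these bond sizes.

\begin{proposition}\label{prop:ring}
Let $G$ be a cycle, divided into consecutive nonempty arcs $I_j$, $j \in \Z_4$. Assume $r_J(X) \leq m(J)$ whenever $J$ is the union of some $I_j$ and a possibly empty or complete initial segment of $I_{j+1}$. If in addition $r_{I_1 \cup I_3}(X) = m(I_1 \cup I_3)$, then $X \in \image(\tau_m)$.
\end{proposition}
\begin{proof}
Regard the arcs as four modes. The rank $r_{13} = r_{24}$ is bounded by $r_1r_3$, by $r_2r_4$ and by $r_{12}r_{14}$, while $m$ satisfies all three relations with equality. So all these ranks attain their bounds, and Theorem~\ref{thm:graph} gives injective nodes $T_1,\ldots,T_4$ for the arcs.

Cut $I_j$ at an inner edge $e$, and let $I'$ be the initial part. Let $r$ be the rank of $T_j$ with its left bond and the modes in $I'$ as row index. The other three nodes are injective, and each lies on one side of $J = I_{j-1} \cup I'$. Hence $r_J(X) = m_{e'}\, r$, where $e'$ is the edge preceding $I_{j-1}$. Since $m(J) = m_{e'}m_e$, we get $r \leq m_e$. Each $T_j$ is therefore a network on its arc, with the two outer bonds attached to the first and last node.
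\end{proof}

\subsection{Grids and local families}
Let now $G$ be the nearest neighbor graph on $\Lambda = \Z_L^k$, so that $d = L^k$, with arbitrary mode and bond sizes. We fix $\ell \in \N$ and assume $L \geq 6\ell$.

\begin{definition}\label{def:grid}
A \emph{grid} is given by one partition of $\Z_L$ for each direction, each into at least four arcs of length at least $\ell$. Its \emph{cells} are the products of these arcs. It is \emph{fine} if all arcs are shorter than $2\ell$. The cells are the vertices of a quotient graph $G'$. We define $\K_\ell$ as the union of the families $\K_{G'}$ over all fine grids, with sets of cells read as subsets of $\Lambda$.
\end{definition}

Each $G'$ is a product of cycles of length at least four, and hence triangle-free. Its bond sizes are the products of the $m_e$ between adjacent cells. Every member of $\K_\ell$ lies in a cube of side less than $6\ell$, so $|\K_\ell| = O_{k,\ell}(d)$.

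We call an arc \emph{admissible} if it is all of $\Z_L$ or has length between $\ell$ and $L-\ell$. A \emph{box} is a product of admissible arcs. Every box is a union of cells of some grid. Indeed, in a partition of $\Z_L$ into at most three arcs, the longest has length at least $2\ell$ and can be split. The following lemma lets us pass from boxes to single sites.

\begin{lemma}\label{lem:net}
Let $w_v \in \N$ for $v \in \Z_L^h$, $h \geq 1$, and let $w(Q) = \prod_{v \in Q} w_v$. Let $W$ be a space of dimension $w(\Z_L^h)$. Assume that each box $Q$ is assigned a unital subalgebra $\A(Q) \cong M_{w(Q)}$ of $\End(W)$, such that $\A(Q)$ grows with $Q$ and the algebras of disjoint boxes commute. Then there is an isomorphism $W \cong \bigotimes_v \C^{w_v}$ under which $\A(Q) = \End(\bigotimes_{v \in Q} \C^{w_v}) \otimes \id$ for all boxes $Q$.
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
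\end{proof}

\subsection{Decomposition theorem}
\begin{theorem}\label{thm:torus}
Let $\Lambda = \Z_L^k$ with $k \geq 1$ and $L \geq 6\ell$. For $X \in H$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
 \item $r_J(X) = m(J)$ for all $J \in \K_\ell$.
 \item $r_J(X) = m(J)$ whenever $J$ is a union of cells of a grid.
 \item $X = \tau_m(N)$ for nodes such that $N_Q$ is injective for every cell $Q$ of every grid.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:inj}, $(iii)$ implies $(ii)$, which contains $(i)$. Every grid can be refined to a fine one. Theorem~\ref{thm:graph}, applied to the quotient graph of the latter, shows that $(i)$ implies $(ii)$.

Assume $(ii)$. It suffices to show $X \in \image(\tau_m)$, as injectivity then follows from \eqref{eq:inj}. We proceed by induction on $k$, for all mode and bond sizes at once. Write $\Lambda = \Z_L \times \Lambda'$, and let $w_i(v)$ be the size of the bond between $(i,v)$ and $(i+1,v)$. For $S \subseteq \Lambda'$, let $w_i(S) = \prod_{v \in S} w_i(v)$.

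\emph{Step 1: a ring of layers.} Regard the layers $\{i\} \times \Lambda'$ as modes, and divide $\Z_L$ into four arcs of length at least $\ell$. All sets that occur in Proposition~\ref{prop:ring} are covered by $(ii)$. Hence
\begin{align*}
 X = \tr(A_1 A_2 \cdots A_L), \qquad A_i \in H_{\{i\} \times \Lambda'} \otimes W_{i-1} \otimes W_i^\ast, \qquad \dim W_i = w_i(\Lambda'),
\end{align*}
where products and trace refer to the spaces $W_i$. For $k = 1$, we are done, so let $k \geq 2$. For an arc $I$, let $T_I$ be the ordered product of the $A_i$, $i \in I$. By \eqref{eq:inj}, it is injective whenever $\ell \leq |I| \leq L - \ell$.

\emph{Step 2: factorization of $W_i$ over cells.} For $g \in \End(W_i)$, let $X[g]$ denote the above trace with $g$ inserted between $A_i$ and $A_{i+1}$. For any $S \subseteq \Lambda'$, we define
\begin{align*}
 \A_i(S) := \{g \in \End(W_i) \mid X[g] \in O_{\Z_L \times S}(X)\}.
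\end{align*}
This set grows with $S$, and its definition involves no grid.

Take any grid $\mathcal{Q}$ on $\Lambda'$, and any partition of $\Z_L$ into four arcs $I_j$ of length at least $\ell$. By $(ii)$ and Theorem~\ref{thm:graph}, $X$ is an injective network on the cells $I_j \times Q$, $Q \in \mathcal{Q}$. Contracting it within each slab $I_j \times \Lambda'$ gives an injective ring with four nodes. The $T_{I_j}$ form a second such ring. By Lemma~\ref{lem:gauge}, there are isomorphisms
\begin{align}\label{eq:coarse}
 W_i \cong \bigotimes_{Q \in \mathcal{Q}} \C^{w_i(Q)},
\end{align}
at the four positions $i$ where an arc ends, under which each $T_{I_j}$ is a nonzero multiple of the contracted slab.

In these coordinates, $X[g]$ is the network on the cells with the identity matrices at position $i$ jointly replaced by $g$. Let $S$ be a union of cells of $\mathcal{Q}$. By the last claim of Lemma~\ref{lem:faces}, we have $g \in \A_i(S)$ exactly if $g$ has the identity as a tensor factor for each $Q \not\subseteq S$. That is,
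\begin{align}\label{eq:alg}
 \A_i(S) = \End\Big(\bigotimes_{Q \subseteq S} \C^{w_i(Q)}\Big) \otimes \id.
\end{align}

\emph{Step 3: factorization of $W_i$ over sites.} Every $i$ can be chosen as the end of an arc, and every box in $\Lambda'$ is a union of cells. So \eqref{eq:alg} gives $\A_i(Q) \cong M_{w_i(Q)}$ for all boxes $Q$. Two disjoint boxes have disjoint arcs in some direction. They thus lie in complementary unions of cells of one grid, and their algebras commute. Lemma~\ref{lem:net} yields
\begin{align*}
 W_i \cong \bigotimes_{v \in \Lambda'} W_{i,v}, \qquad \dim W_{i,v} = w_i(v).
\end{align*}
When grouped into cells, this factorization has the same algebras as any instance of \eqref{eq:coarse}. The two therefore differ only by invertible maps on the single cells, which can be absorbed into the nodes. From now on, we regard $A_i$ as a tensor on $\Lambda'$ with mode spaces $H_{(i,v)} \otimes W_{i-1,v} \otimes W_{i,v}^\ast$, and likewise each $T_I$.

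\emph{Step 4: each layer satisfies $(ii)$.} Let $S$ be a union of cells of a grid $\mathcal{Q}$ on $\Lambda'$. For an arc $I$, let $m_I(S)$ be the product of the $m_e$ over the edges between $I \times S$ and $I \times (\Lambda' \setminus S)$. If $\ell \leq |I| \leq L - 3\ell$, then $I$ can be taken as one of the four arcs in Step 2. This gives
\begin{align}\label{eq:slab}
 T_I = \Big(\bigotimes_{Q \in \mathcal{Q}} K_Q\Big) \big(\Omega_I \otimes \omega_{\mathrm{left}} \otimes \omega_{\mathrm{right}}\big),
\end{align}
with injective maps $K_Q$. Here, $\Omega_I$ collects the bonds between different cells of the slab. The tensors $\omega_{\mathrm{left}}$ and $\omega_{\mathrm{right}}$ are products of one identity matrix per cell $Q$. One index of that matrix enters $K_Q$, and the other is the open bond of $T_I$ at $Q$. These two factors have rank one across $S$, so
\begin{align}\label{eq:slabrank}
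 r_S(T_I) = m_I(S).
\end{align}

Given $i$, take $I = \{i-\ell,\ldots,i-1\}$. Multiplying $T_I$ by $A_i$ replaces $\omega_{\mathrm{right}}$ in \eqref{eq:slab} by $A_i$, whose left bonds now enter the $K_Q$. Injective maps on cells preserve $r_S$, and ranks are multiplicative under Kronecker products. Since \eqref{eq:slabrank} also applies to $I \cup \{i\}$, we find
\begin{align*}
 m_I(S)\, m_{\{i\}}(S) = r_S(T_{I \cup \{i\}}) = r_S(T_I A_i) = m_I(S)\, r_S(A_i).
\end{align*}
So $A_i$ satisfies $(ii)$ on $\Lambda'$, for the bond sizes within the $i$-th layer. By induction, it is a network on that layer. Each contraction over $W_i$ consists of one contraction over $W_{i,v}$ for every $v \in \Lambda'$. Hence $X$ is a network on $\Lambda$ with bond sizes $m_e$.
\end{proof}

\begin{remark}\label{rem:integer}
The proof of Theorem~\ref{thm:graph} works for positive real $m_e$, and \eqref{eq:size} then shows that they are integers. Suppose that $r_J(X) = m^{|\partial J|}$ on $\K_\ell$ for some real $m > 0$. For $\ell = 1$, it follows at once that $m \in \N$. For $\ell \geq 2$, fine grids with arcs of length $\ell$ and $\ell+1$ show $m^p \in \N$ for the coprime exponents $p = \ell^{k-1}$ and $p = (\ell+1)^{k-1}$, so again $m \in \N$. The coefficient of an exact area law is thus always the logarithm of an integer.
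\end{remark}

\subsection{Generic networks}
Theorem~\ref{thm:torus} describes the typical network, even for binary modes.

\begin{proposition}\label{prop:generic}
Let $m_e = m$ for all edges, $n_\mu \geq 2$ for all modes, $\ell \geq 2k\lceil \log_2 m \rceil$ and $L \geq 6\ell$. Then the nodes as in Theorem~\ref{thm:torus}$(iii)$ form a nonempty Zariski open set.
\end{proposition}
\begin{proof}
Injectivity is an open condition, so it suffices to achieve it for one cell $Q$ at a time. Let $t = \lceil \log_2 m \rceil$. Consider the tensor with indices $\beta,\beta' \in [m]$ and $2t$ bits, which equals one if the first $t$ bits encode $\beta$ and the last $t$ bits encode $\beta'$, and zero otherwise. As a map from $(\beta,\beta')$ to the bits, it is injective. With $\beta$ placed first and $\beta'$ last, it has rank at most $m$ across every cut of the path. It is thus a network on a path with bond size $m$.

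Assign the site of $Q$ with local coordinates $v$ to the direction $j \equiv v_1 + \ldots + v_k \bmod k$. Each line of $Q$ in direction $j$ then has at least $2t$ sites assigned to $j$. Place the above nodes on $2t$ of them, and let the bond of this line pass unchanged through all its other sites. Modes that remain unused receive a fixed nonzero vector. Then $N_Q$ is a tensor product of injective maps, one for each line.
\end{proof}

\section{Consequences for the rank varieties}\label{sec:var}

\begin{corollary}\label{cor:component}
Assume one of the following.
\begin{enumerate}[label=(\alph*)]
 \item $G$ is triangle-free, $n_\mu \geq m(\{\mu\})$ for all $\mu$, and $\K = \K_G$.
 \item $G$ is a torus as in Proposition~\ref{prop:generic}, and $\K = \K_\ell$.
\end{enumerate}
Then the closure of $\image(\tau_m)$ is an irreducible component of $V^\K_{\leq m}$, and it is the only one that meets $V^\K_{=m}$. Every limit $X$ of networks that is not itself a network has $r_J(X) < m(J)$ for some $J \in \K$.
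\end{corollary}
\begin{proof}
By Theorems~\ref{thm:graph} and~\ref{thm:torus} and Proposition~\ref{prop:generic}, $V^\K_{=m}$ is the image under $\tau_m$ of a nonempty Zariski open set. It is hence irreducible and dense in $\image(\tau_m)$. It is also Zariski open in $V^\K_{\leq m}$.
\end{proof}

In case (a), the ranks also describe the manifold to first order. The dimension stated below is known \cite{LQY12,BDG23}. The estimate is a local counterpart of the error bound for the hierarchical singular value decomposition \cite{Gr10}.

\begin{corollary}\label{cor:manifold}
In case (a), $V^\K_{=m}$ is a complex manifold of dimension
\begin{align*}
 \sum_{\mu \in [d]} n_\mu\, m(\{\mu\}) - \sum_{e \in E} (m_e^2 - 1) - (d-1).
\end{align*}
For each of its points $X$, there is a constant $C_X$ such that all $Z$ sufficiently close to $X$ satisfy
\begin{align*}
 \operatorname{dist}(Z, V^\K_{=m})^2 \leq C_X \sum_{J \in \K}\ \sum_{i > m(J)} \sigma_i(Z^{[J]})^2.
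\end{align*}
\end{corollary}
\begin{proof}
The set is the orbit $\mathcal{G}X$, with tangent space $\sum_\mu O_\mu(X)$, and $\dim O_\mu(X) = n_\mu m(\{\mu\})$. In Lemma~\ref{lem:faces}, $H^\emptyset$ belongs to all $d$ of these spaces, each $H^{\{e\}}$ to two, and any other summand to at most one. This gives the dimension.

Near $X$, each manifold $\{r_J = m(J)\}$ is the zero set of a submersion $f_J$. The value $\|f_J(Z)\|^2$ is at most a constant times the squared distance of $Z$ to that manifold, which is the inner sum above. As $\K_G$ contains all faces, \eqref{eq:tangent} holds. So the kernel of the derivative of $f = (f_J)_{J \in \K}$ at $X$ is the tangent space of $\mathcal{G}X$. Since $f$ vanishes on $\mathcal{G}X$, it follows that $\|f(Z)\| \geq c \operatorname{dist}(Z,\mathcal{G}X)$ near $X$, for some $c > 0$.
\end{proof}

\section{Conclusions and outlook}
We have shown that the link between matricization ranks and representations is not confined to trees. Two crossing matricizations whose ranks multiply to that of the third force a ring. From this, the nodes of a complex network follow on every triangle-free graph with sufficiently large modes, and on tori for arbitrary mode sizes, provided that the area law is attained on a local family. In these settings, $\K_G$ and $\K_\ell$ are non-hierarchical families of linear size whose fixed rank sets consist of tensor networks. They are thus natural candidates for the sum-of-ranks approach of \cite{Kr21}, though we have not analyzed the resulting algorithm.

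Several questions remain. Our arguments need exact equality, and the constant in Corollary~\ref{cor:manifold} is not quantified. Area laws with a constant deficit, as they occur for topologically ordered states, are not covered. Neither is the family of all matricizations with one common rank bound, which is considered in \cite{Kr21} for the canonical polyadic format and corresponds to a hyperedge rather than a graph.

\appendix
\section{(Remaining proof of Lemma~\ref{lem:net})}\label{sec:app}
\begin{proof}
By comparison of sizes, if a box is a disjoint union of boxes, its algebra is the product of theirs. It suffices to find pairwise commuting unital algebras $\A_v \cong M_{w_v}$ with $\A_v \subseteq \A(Q)$ whenever $v \in Q$.

Let first $h = 1$. We claim that
\begin{align}\label{eq:site}
 \A_i := \bigcap_{I \ni i} \A(I) \cong M_{w_i},
\end{align}
where $I$ ranges over admissible arcs. We may assume $i = 0$ and number the other sites $1,\ldots,L-1$. For $\ell \leq a \leq L-1-\ell$, the algebra
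\begin{align*}
 \mathcal{D}_a := \A([1,a])\, \A([a+1,L-1])
\end{align*}
is a full matrix algebra of size $w(\Z_L)/w_0$. If $a' \geq a + \ell$, both $\mathcal{D}_a$ and $\mathcal{D}_{a'}$ equal $\A([1,a])\,\A([a+1,a'])\,\A([a'+1,L-1])$. The two extreme values of $a$ differ by at least $2\ell$, so every $a$ is at distance at least $\ell$ from one of them. Hence $\mathcal{D} := \mathcal{D}_a$ does not depend on $a$.

Next, $\A([b,c]) \subseteq \mathcal{D}$ for every admissible arc $[b,c]$ that avoids $0$. If $c \leq L-1-\ell$, take $a = c$. If $b \geq \ell+1$, take $a = b-1$. Otherwise, $[b,c]$ is the union of the admissible arcs $[b,2\ell]$ and $[2\ell+1,c]$, and we take $a = 2\ell$. So these algebras together generate $\mathcal{D}$. For a proper admissible arc $I \ni 0$, the algebra $\A(I)$ is the commutant of $\A(\Z_L \setminus I)$. The intersection in \eqref{eq:site} is therefore the commutant of $\mathcal{D}$, which proves the claim. Two distinct sites lie in complementary admissible arcs, so their algebras commute.

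For $h > 1$, fix a box $Q' \subseteq \Z_L^{h-1}$. We apply the case $h = 1$ to the assignment $I \mapsto \A(I \times Q')$, within the full matrix algebra $\A(\Z_L \times Q')$. This shows
\begin{align*}
 \A^{(i)}(Q') := \bigcap_{I \ni i} \A(I \times Q') \cong M_{w(\{i\} \times Q')}.
\end{align*}
For fixed $i$, these algebras grow with $Q'$ and commute for disjoint boxes. Induction on $h$, within $\A^{(i)}(\Z_L^{h-1})$, gives the algebras $\A_{(i,v)}$. Those with different $i$ commute because the $\A^{(i)}(\Z_L^{h-1})$ do.
\end{proof}

\end{document}
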